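# On Minimax Identification: The Dual Iterations Need Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative procedure of Pankov, Platonov and Siemenikhin for computing a least favourable covariance matrix is examined. It is the Frank–Wolfe method with exact line search, and its iterates were asserted to converge whenever all admissible observation covariances are nonsingular. A counterexample is constructed with one estimated variable, two observations and interval bounds on a positive definite covariance matrix. For an open set of bounds and almost every initial matrix, each step is uniquely determined and the matrices oscillate forever, although the criterion and the estimator converge. For one explicit choice of the bounds, the limit set is found exactly. Thus the Frank–Wolfe iterates can fail to converge for a rational objective on a box, and the failure survives small changes of the box.

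## 1 Introduction

The method of dual optimization [1] computes a minimax linear estimate in two stages. One first finds a least favourable covariance matrix, and then takes the least squares estimate for this matrix. For models whose observation covariances are all nonsingular, Section 5 of [1] proposes an iterative procedure for the first stage. It is stated there, without proof, that the resulting matrices $K_s$ always converge to a dual solution.

The procedure is the Frank–Wolfe method [2] with exact line search. Hence the dual values converge at the rate $O(1/s)$ [3], and the distance from $K_s$ to the set of dual solutions tends to zero. This rate is sharp in general [4]. Linear convergence is available for the covariance sets arising from Wasserstein balls [5], and lower bounds on strongly convex sets are studied in [6]. When the dual solution is not unique, convergence of the values does not settle the convergence of $K_s$ itself.

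The closest earlier work is that of Bolte, Combettes and Pauwels [7], who showed that Frank–Wolfe iterates may fail to converge under several step rules, including line search. Their objectives are $C^d$ functions obtained by interpolating specially chosen level sets. Such constructions leave open what happens for the algebraic objectives met in applications. For many descent methods, semialgebraicity forces bounded sequences of iterates to converge [8].

We show that the assertion of [1] fails, and that semialgebraicity does not help. Our example has the following features:

- the objective is the rational dual functional of [1], and the uncertainty set is a box, as in the numerical example of [1];
- the iterates fail to converge from almost every initial point;
- from almost every initial point, the linear subproblem and the line search have unique solutions at all steps;
- these properties hold for an open set of boxes.

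We know of no earlier example with an analytic objective in which all steps are uniquely determined and the iterates do not converge.

The mechanism comes from the structure of the estimation problem. The correlation between the two observations does not affect the optimal value, but it determines the metric in which the method zigzags. Two zigzag patterns are possible. Each moves the correlation until that pattern becomes impossible, and then the other takes over. The oscillation slows down geometrically, like Shapley's cycles for fictitious play [9].

## 2 Model description

We use the following notation: $A^*$ is the transpose of $A$; $\|\cdot\|$ is the Euclidean norm; $a_s\asymp b_s$ means that $a_s/b_s$ lies between two positive constants for all large $s$.

A centered variable $x\in\mathbf R$ is to be estimated from a centered vector $y\in\mathbf R^2$. The covariance matrix of $\mathrm{col}[x,y]$ is

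$$
K=\begin{pmatrix} r&k^*\\ k&S\end{pmatrix},\qquad
k=\begin{pmatrix}k_1\\k_2\end{pmatrix},\qquad
S=\begin{pmatrix}S_{11}&\rho\\ \rho&S_{22}\end{pmatrix}.
$$

It is known only that $K$ belongs to the box $\mathcal R$ of symmetric matrices lying entrywise between $R_0$ and $R^0$. The *nominal* bounds are

$$
R_0=\begin{pmatrix}2&-1&-4\\-1&1&-1/4\\-4&-1/4&40\end{pmatrix},\qquad
R^0=\begin{pmatrix}3&1&1\\1&1&1/4\\1&1/4&40\end{pmatrix}.
\tag{1}
$$

**Definition 1** *An $\varepsilon$-model is a nonempty box $\mathcal R$ whose bounds differ from* (1) *by at most $\varepsilon$ in each entry.*

For each $\varepsilon>0$, these models include an open set of pairs $(R_0,R^0)$. On the nominal box,

$$
k^*S^{-1}k\le 58/(40-1/16)<2\le r .
$$

So for small $\varepsilon$, which we assume throughout, every matrix in $\mathcal R$ is positive definite.

In the notation of [1], this is the purely stochastic model with $\Phi=(1,0,0)$ and $\Psi=(O\,;I_2)$. It satisfies the nonsingularity assumption of the procedure.

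## 3 Problem statement

The risk of the estimate $F^*y$, $F\in\mathbf R^2$, and the dual functional are

$$
J(F,K)=r-2F^*k+F^*SF,\qquad
\underline J(K)=\min_F J(F,K)=r-k^*S^{-1}k .
$$

The minimum is attained at $F(K)=S^{-1}k$. The functional $\underline J$ is concave, and its differential at $K$ is the linear functional $J(F(K),\cdot)$.

Let $\bar r$ be the upper bound for $r$. The dual problem $\max_{\mathcal R}\underline J$ has value $\bar r$ and solution set $\{K\in\mathcal R:r=\bar r,\ k=0\}$. The minimax estimator is $F=0$. This value is only a normalization: replacing $x$ by $x+f^*y$ adds $f$ to all the estimators and leaves the matrices $K_s$ below unchanged.

Starting from $K_0\in\mathcal R$, the procedure of [1] repeats the following operations.

1) Put $F^s=F(K_s)$ and find $\widetilde K_s\in\arg\max_{K\in\mathcal R}J(F^s,K)$.
2) Stop if $\delta_s=J(F^s,\widetilde K_s)-J(F^s,K_s)$ is zero.
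3) Put $K_{s+1}=(1-\gamma_s)K_s+\gamma_s\widetilde K_s$, where $\gamma_s\in(0,1]$ maximizes $\underline J(K_{s+1})$.

In [1] the line search may continue to the boundary of $\mathcal R$. This makes no difference: if $\delta_s>0$, a feasible point beyond $\widetilde K_s$ would contradict its optimality in operation 1.

We use one standard result [2, 3]. For a concave function with Lipschitz gradient on a convex compact set, the values produced by this method converge to the maximum. Here this means

$$
r_s\to\bar r,\qquad k_s\to0,\qquad F^s\to0 .
\tag{2}
$$

The question is whether $S_s$ converges too.

If both components of $F^s$ are nonzero, operation 1 has a unique solution. The following rule describes it and also covers zero components.

**Definition 2** *The procedure obeys the sign rule if each $\widetilde K_s$ is obtained as follows. Take any $e_1,e_2\in\{-1,1\}$ with $e_iF_i^s\le0$. Set the diagonal entries to their upper bounds. Set $k_1,k_2,\rho$ to their upper or lower bounds according as $e_1,e_2,e_1e_2$, respectively, are positive or negative.*

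## 4 Main results

For $|\omega|\le0.11$ put

$$
\lambda(\omega)=\frac{(44-5\omega)^2}{(56-8\omega)(41-2\omega)},\qquad
q(\omega)=\frac{39}{41-2\omega},\qquad
Q(\omega)=q(\omega)q(-\omega),
$$

$$
g(\omega)=Q(\omega)\,\frac{5-2\lambda(\omega)}3 .
$$

On this interval

$$
\frac{\lambda'}{\lambda}=-\frac{10}{44-5\omega}+\frac8{56-8\omega}+\frac2{41-2\omega}<-0.03,\qquad
\left|\frac{Q'}Q\right|<0.001,
$$

and

$$
0.839<\lambda<0.847,\qquad 0.946<q<0.957,\qquad 0.904<Q<0.905 .
\tag{3}
$$

It follows that $g$ is strictly increasing. Since $g(0.03)=0.99994\ldots$ and $g(0.04)=1.00012\ldots$, the equation $g(\omega)=1$ has a unique root $\omega_*$, and $0.03<\omega_*<0.04$.

**Theorem 1** *For every $\eta>0$ there is $\varepsilon>0$ with the following property. In any $\varepsilon$-model, start the procedure at any $K_0\in\mathcal R$ with $r_0<\bar r$, and let it obey the sign rule. Then*

1) *the procedure never stops, and every line search has a unique solution;*

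2) $\left|\limsup\rho_s-\omega_*\right|\le\eta$ *and* $\left|\liminf\rho_s+\omega_*\right|\le\eta$;

3) $\bar r-\underline J(K_s)\asymp\|F^s\|\asymp\max_{K\in\mathcal R}J(F^s,K)-\bar r\asymp1/s$.

The next result shows that ties in operation 1 play no part in this behaviour.

**Theorem 2** *In any $\varepsilon$-model with $\varepsilon$ small enough, for almost every $K_0\in\mathcal R$, operation 1 has a unique solution at every step. The measure is Lebesgue measure on the affine hull of $\mathcal R$.*

**Corollary 1** *There is $\varepsilon>0$ such that, in every $\varepsilon$-model and for almost every $K_0$, the sequence $K_s$ is uniquely determined and does not converge. Its arithmetic means $s^{-1}\sum_{j<s}K_j$ do not converge either.*

*Proof.* Apply Theorems 1 and 2 with $\eta=0.01$. Section 5.4 shows that $\gamma_s=O(1/s)$, so $\rho_{s+1}-\rho_s=O(1/s)$. By Hardy's Tauberian theorem [10], a sequence with such increments converges whenever its arithmetic means do. ∎

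The convergence statement of [1] therefore holds for the values, the estimators and the distance to the solution set, but cannot be strengthened to convergence of the matrices. We make no claim about initial points on the face $r=\bar r$, or about other step rules.

Two observations are needed for such an example with scalar $x$. With one observation, a box of positive definite matrices and the sign rule, both diagonal entries of $K_s$ are nondecreasing and hence converge. All limit points are dual solutions with this diagonal. Since $r-k^2/S$ is strictly concave in $k$, they coincide.

## 5 Analysis of the iterative procedure

This section proves Theorem 1. We may assume $\eta\le0.01$, and we prove assertion 2 with $3\eta$ in place of $\eta$.

Fix a run of the procedure. We write $a\approx b$ if $|a-b|\le C\varepsilon+o(1)$, where $C$ is an absolute constant and $o(1)$ tends to zero as $s\to\infty$. Strict numerical inequalities survive such errors when $\varepsilon$ is small and $s$ is large. The required smallness of $\varepsilon$ depends only on $\eta$.

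### 5.1 Exact recursion

The sign rule produces four vertices. For a vertex $V$, denote its $k$-block by $v$, its $S$-block by $\widetilde S$, and its entry $\rho$ by $\tilde\rho$. For $e=\pm1$, the vertices and their nominal entries are

$$
A_e:\ v=(e,-4)^*,\ \tilde\rho=-e/4;\qquad\quad
B_e:\ v=(e,1)^*,\ \tilde\rho=e/4 .
$$

We speak of an $A$-step or a $B$-step of sign $e$. Put $\alpha=\bar r-r$. With $F=F(K)$, define

$$
h_V(K)=J(F,V)-J(F,K)=\alpha-2v^*F+F^*(\widetilde S+S)F .
\tag{4}
$$

**Lemma 1** *For all $s$ we have $\alpha_s>0$ and $\delta_s>0$. The step $\gamma_s$ is unique and belongs to $(0,1)$, and $h_{\widetilde K_s}(K_{s+1})=0$.*

*Proof.* Suppose $\alpha_s>0$, and write $K=K_s$, $V=\widetilde K_s$, $F=F^s$. The sign rule gives $v_iF_i\le0$, so $\delta_s=h_V(K)\ge\alpha_s>0$. This is the derivative of the line search objective at $\gamma=0$.

With $\widetilde F=\widetilde S^{-1}v$, the derivative at $\gamma=1$ is

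$$
J(\widetilde F,V)-J(\widetilde F,K)
=\alpha_s-\widetilde F^*(\widetilde S+S)\widetilde F+2\widetilde F^*k .
\tag{5}
$$

In the nominal model, $|\widetilde F_1|<1.03$ and $|\widetilde F_2|<0.11$. Both components of $(S-\widetilde S)\widetilde F$ are therefore less than $0.6$ in modulus, whereas $|v_i|\ge1$. Consequently

$$
\widetilde F^*k=v^*F+\widetilde F^*(S-\widetilde S)F\le0 .
$$

Also $\widetilde F^*\widetilde S\widetilde F\ge v_1^2/\widetilde S_{11}=1\ge\alpha_s$, and $\widetilde F^*S\widetilde F$ is bounded below by a positive constant. Thus (5) is negative. The margins in these estimates are uniform, so this remains true for small $\varepsilon$.

The line search objective is concave, analytic and nonconstant. Its maximizer is therefore unique, and it lies in $(0,1)$. Stationarity gives $h_V(K_{s+1})=0$. Finally, $\alpha_{s+1}=(1-\gamma_s)\alpha_s>0$. ∎

This proves assertion 1. By (2) and the relation $k_{s+1}-k_s=\gamma_s(v-k_s)$, we have $\gamma_s\to0$. Hence $K_{s+1}-K_s\to0$.

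Introduce the rescaled estimator and step,

$$
\varphi_s=2F^s/\alpha_s,\qquad \tau_s=2\gamma_s/\alpha_{s+1}.
$$

The update formula and Lemma 1 give the exact equations

$$
S_{s+1}\varphi_{s+1}=S_s\varphi_s+\tau_sv,\qquad
v^*\varphi_{s+1}=1+\tfrac12(F^{s+1})^*(\widetilde S+S_{s+1})\varphi_{s+1},
\tag{6}
$$

$$
2/\alpha_{s+1}=2/\alpha_s+\tau_s .
\tag{7}
$$

Next, consider the affine functions

$$
\ell_e(K)=\rho-k_1/4+e(1-k_2)/10,\qquad e=\pm1 .
$$

At each of the four nominal vertices,

$$
\ell_e(V)=(e-v_1)(1-v_2)/10 .
\tag{8}
$$

In particular $e\,\ell_e(V)\ge0$. The matrix $K_s$ is a convex combination of these vertices and $K_0$, and the weight of $K_0$ is $\alpha_s/\alpha_0\to0$. Since $k_s\to0$, we obtain $\limsup|\rho_s|\le0.1+C\varepsilon$. From now on we may assume $|\rho_s|\le0.11$.

### 5.2 Alternation of signs

Write $\psi$ for the second component of $\varphi_s$ and $p$ for the modulus of its first component. A prime denotes the next iterate. Let $(e,t)^*$, with $t\in\{1,-4\}$, be the nominal value of $v$, and put $u=e\rho_s$. By the sign rule, the first component of $\varphi_s$ is $-ep$, and $t\psi\le0$.

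Regard (6) as a linear system for $(\varphi',\tau_s)$. Up to errors $C\varepsilon+o(1)$ in its coefficients, it is

$$
\begin{pmatrix}1&\rho_s\\ \rho_s&40\end{pmatrix}(\varphi'-\varphi_s)=\tau_s\begin{pmatrix}e\\t\end{pmatrix},\qquad
e\varphi_1'+t\psi'=1 .
\tag{9}
$$

This is a projection onto a line, as in the relaxation method for linear inequalities [11]. The system is uniformly invertible, so its solution differs from the true one by at most $(C\varepsilon+o(1))(1+\|\varphi_s\|)$. Eliminating $\tau_s$ from (9) gives

$$
\psi'=\frac{(40-u)\psi+(1-u)(1+p)}{41-2u}\qquad\text{for a $B$-step }(\psi\le0),
\tag{10}
$$

$$
\psi'=\frac{(40+4u)\psi-(4+u)(1+p)}{56+8u}\qquad\text{for an $A$-step }(\psi\ge0).
\tag{11}
$$

For $|u|\le0.11$, the coefficients of $\psi$ and $1+p$ in (10) belong to $(0,0.98)$ and $(0,0.027)$, respectively. In (11) they belong to $(0,0.72)$ and $(-0.073,-0.07)$.

**Lemma 2** *For all large $s$:*

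1) $|\psi|\le0.21$ *and* $0.15\le p\le1.85$;
2) *the signs of successive steps alternate;*
3) *steps of both types recur, and each $A$-step is preceded and followed by a $B$-step;*
4) $0\le\psi\le0.08$ *just before each $A$-step.*

*Proof.* The second equation of (6), at the preceding step, gives

$$
p\le1+4|\psi|+(C\varepsilon+o(1))(1+|\psi|).
$$

In both (10) and (11), the two terms in the numerator have opposite signs. Therefore

$$
|\psi'|\le\max\{0.98|\psi|,\ 0.146+0.292|\psi|\}+(C\varepsilon+o(1))(1+|\psi|).
$$

The right-hand side is at most $0.99|\psi|$ if $|\psi|\ge0.21$, and at most $0.21$ otherwise. So eventually $|\psi|\le0.21$.

The vectors $\varphi_s$ are now bounded, and (10), (11) hold in the sense of $\approx$. Moreover,

$$
e\varphi_1'\approx1-t\psi'\in[0.16,\,1.84].
\tag{12}
$$

This bounds $p$ and forces the next sign to be $-e$.

An $A$-step decreases $\psi$ by more than $0.07$, so $B$-steps recur. After a $B$-step, (10) gives $\psi'<0.08$. An $A$-step from $\psi\in[0,0.08]$ gives $\psi'<0$, because $0.72\cdot0.08<0.07$. It is therefore followed by a $B$-step.

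Finally, consider a $B$-step preceded by another $B$-step. By (12), $p\approx1-\psi$, and (10) becomes

$$
1-\psi'\approx q(u)(1-\psi).
\tag{13}
$$

Such a step increases $\psi$ by at least $0.04$. Hence $A$-steps recur as well. ∎

### 5.3 The two patterns

Divide the tail of the run into *blocks*. A block consists of one $A$-step and all the $B$-steps before the next $A$-step. The sign of a block is the sign $e$ of its $A$-step.

Within a block of sign $e$, put $\omega_s=-e\rho_s$. We also write $z=1-\psi$. An $A$-step is forced when $z<1$, and a $B$-step when $z>1$. At the start of a block, $0.92\le z\le1$.

**Lemma 3** *Every sufficiently late block has four or five steps. There is $N=N(\eta)$ such that, among sufficiently late blocks,*

1) *a block starting with $\omega\le\omega_*-\eta$ has four steps;*
2) *there are no $N$ consecutive four-step blocks all starting with $\omega\ge\omega_*+\eta$.*

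*Proof.* Let $z$ and $\omega$ be the values at the start of a block, and let $z_j$ be the value of $1-\psi$ after its $j$-th $B$-step. Over a bounded number of steps, $\omega$ changes by $o(1)$.

At the $A$-step, $u=-\omega$ and $p\approx1-\psi$. At the first $B$-step, $u\approx\omega$ and $p\approx1+4\psi$. Substitution in (11) and (10) shows that these two steps multiply $\psi+2/3$, up to $\approx$, by

$$
\frac{44-5\omega}{56-8\omega}\qquad\text{and}\qquad\frac{44-5\omega}{41-2\omega},
$$

respectively. Hence

$$
z_1\approx\tfrac53(1-\lambda)+\lambda z,\qquad\lambda=\lambda(\omega).
\tag{14}
$$

By (3), $z_1>1.03$. Every late block thus has at least two $B$-steps.

In particular, (13) applies to the last step of the preceding block. That step has sign $-e$ and starts with $1-\psi\ge1$. Therefore $z\ge q(\omega)-C\varepsilon-o(1)$. Using (13) again, we find

$$
z_2\approx q(-\omega)z_1
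\ge\tfrac53(1-\lambda)q(-\omega)+\lambda Q(\omega)-C\varepsilon-o(1).
$$

By (3), the main term on the right exceeds $1.576-0.672\lambda>1.006$. So a third $B$-step occurs, and

$$
z_3\approx G_\omega(z):=Q(\omega)\left[\tfrac53(1-\lambda)+\lambda z\right].
\tag{15}
$$

By (3), $z_3<1.003$. If a fourth $B$-step occurs, then $z_4\approx q(-\omega)z_3<0.96$, and the block ends. Thus it has four or five steps.

The affine function $G_\omega$ has slope in $(0,1)$, and $G_\omega(1)=g(\omega)$. If $\omega\le\omega_*-\eta$, then

$$
G_\omega(z)\le g(\omega_*-\eta)<1 .
$$

For small $\varepsilon$ this forces $z_3<1$, which proves assertion 1. If $\omega\ge\omega_*+\eta$, then for $z\le1$

$$
G_\omega(z)-z\ge g(\omega_*+\eta)-1>0 .
$$

For small $\varepsilon$, each such four-step block increases the starting value $z$ by at least half of this constant. Since the starting values stay in $[0.92,1]$, assertion 2 follows. ∎

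The signs of successive steps alternate. A four-step block is therefore followed by a block of the same sign, and a five-step block by one of the opposite sign.

### 5.4 Oscillation of the correlation

Call a maximal sequence of consecutive blocks of one sign a *series*. A series of sign $e$ uses only the vertices $A_e$, $B_1$ and $B_{-1}$. By (8), $\ell_e=O(\varepsilon)$ at all three.

For indices $s\le s'$ in this series, put $\beta=\alpha_{s'}/\alpha_s$. Then $\ell_e(K_{s'})=\beta\ell_e(K_s)+O(\varepsilon)$. Since $k_s\to0$,

$$
\omega_{s'}\approx\beta\,\omega_s+(1-\beta)\cdot0.1,
\tag{16}
$$

uniformly in $s'$.

*Every series is finite.* Otherwise $\beta\to0$, and (16) gives $\omega_{s'}>0.09>\omega_*+\eta$ for all large $s'$. This contradicts Lemma 3.

*The oscillation reaches the stated levels.* A series ends with a five-step block. By Lemma 3, this block starts with $\omega>\omega_*-\eta$. The signs of successive series alternate, so

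$$
\limsup\rho_s\ge\omega_*-\eta,\qquad\liminf\rho_s\le-\omega_*+\eta .
$$

It also follows that every sufficiently late series starts with $\omega<0$.

*The oscillation does not exceed the stated levels.* Suppose that $\omega$ reaches $\omega_*+2\eta$ during a late series. At the first such index, $\omega=\omega_*+2\eta+o(1)$. Since $\omega_*+2\eta<0.1$, relation (16) keeps $\omega\ge\omega_*+\eta$ for the rest of the series. By Lemma 3, the series ends within $5(N+2)$ steps, during which $\rho$ changes by $o(1)$.

Thus $\omega\le\omega_*+2\eta+o(1)$ throughout every late series. The next series starts with $\omega\ge-\omega_*-2\eta-o(1)$, and (16) keeps $\omega\ge-\omega_*-3\eta$ throughout that series. Hence $\limsup|\rho_s|\le\omega_*+3\eta$, which proves assertion 2 of Theorem 1.

It remains to prove assertion 3. By (6),

$$
\tau_s\approx\frac{1-v^*\varphi_s}{v^*S_s^{-1}v}.
$$

The sign rule and Lemma 2 give $-v^*\varphi_s\asymp\|\varphi_s\|\asymp1$. Hence $\tau_s\asymp1$, and (7) yields $\alpha_s\asymp\gamma_s\asymp1/s$. Finally, $F^s=\alpha_s\varphi_s/2$ and

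$$
\bar r-\underline J(K_s)=\alpha_s+O(\alpha_s^2),\qquad
\max_{K\in\mathcal R}J(F^s,K)-\bar r=-\alpha_s\,v^*\varphi_s+O(\alpha_s^2).
$$

Theorem 1 is proved. ∎

## 6 Uniqueness of the linear programming solutions

We now prove Theorem 2. Let $X$ be the set of matrices in the affine hull of $\mathcal R$ whose block $S$ is positive definite. For each of the four vertices $V$, put

$$
H_V=\{K\in X:h_V(K)=0\}.
$$

By (4), $H_V$ is the graph of an analytic function $r=r(k,S)$ over a convex domain. It is therefore a connected analytic hypersurface. For $Z\subset H_V$, define the cone

$$
\mathcal C_V(Z)=\{V+\theta(K-V):K\in Z,\ \theta>0\}.
$$

**Lemma 4** *If $Z$ is null in $H_V$, then $\mathcal C_V(Z)$ is Lebesgue null, and $\mathcal C_V(Z)\cap H_U$ is null in $H_U$ for each of the four vertices $U$.*

*Proof.* The cone is the image of the null set $Z\times(0,\infty)$ under a smooth map between manifolds of equal dimension. This proves the first assertion.

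For $K\in H_U$, let $D(K)$ be the derivative of $h_U$ at $K$ in the direction $V-K$. This is an analytic function on $H_U$. Take a point of $H_U$ with $k=0$ and with $S$ in its prescribed bounds. At this point $r=\bar r$, and (4) gives

$$
D(K)=-2w^*S^{-1}v,
$$

where $w$ is the $k$-block of $U$. In the nominal model,

$$
\det S\cdot|w^*S^{-1}v|\ge40-2-16>0 .
$$

So for small $\varepsilon$, $D$ is not identically zero, and it vanishes only on a null subset of $H_U$.

Where $D\ne0$, the map $(K,\theta)\mapsto V+\theta(K-V)$ on $H_U\times(0,\infty)$ is a local diffeomorphism. The preimage of the null cone is $(\mathcal C_V(Z)\cap H_U)\times(0,\infty)$. The second assertion follows. ∎

The initial matrices with $r_0=\bar r$ or $F_1^0F_2^0=0$ form a null set. For any other initial matrix, suppose that $F_1^sF_2^s=0$ occurs for the first time at step $s\ge1$. The preceding steps obey the sign rule automatically. Denote their vertices by $V_0,\dots,V_{s-1}$.

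By Lemma 1, $K_{j+1}\in H_{V_j}$, and $K_j$ lies on the ray from $V_j$ through $K_{j+1}$. The condition $F_1F_2=0$ defines a null subset of $H_{V_{s-1}}$. Applying Lemma 4 backwards along the steps, we conclude that $K_0$ lies in a null set depending only on $V_0,\dots,V_{s-1}$. There are countably many finite sequences of vertices, so Theorem 2 is proved. ∎

## 7 Example

Take the nominal bounds (1), any initial matrix with $r_0<3$, and the sign rule. The centre of the box is one such initial matrix.

Theorem 1 applies with every $\eta>0$. Since $K_{s+1}-K_s\to0$, the set of limit points of $K_s$ is exactly the segment

$$
\left\{\begin{pmatrix}3&0&0\\0&1&\rho\\0&\rho&40\end{pmatrix}:\ |\rho|\le\omega_*\right\},\qquad\omega_*\simeq0.033 .
$$

Eventually the procedure behaves as follows. It repeats the vertices $A_{-1},B_1,B_{-1},B_1$, which move $\rho_s$ towards $0.1$. Near $\rho_s=\omega_*$, one extra step occurs. The procedure then repeats $A_1,B_{-1},B_1,B_{-1}$, which move $\rho_s$ towards $-0.1$, until another extra step near $-\omega_*$ restores the first pattern.

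By (16), the factor by which the dual error $3-\underline J(K_s)$ decreases between successive reversals tends to

$$
\frac{0.1-\omega_*}{0.1+\omega_*}\simeq0.50 .
$$

Thus the computed least favourable correlation crosses the whole limit segment each time the dual error is roughly halved.
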